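\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\Cy}{\mathcal C}

\begin{document}
\title{Global Optimal Boundary Control of a Quadratic Reaction Diffusion Equation
via Completing the Square and Reweighting Al'brekht's Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rod $z_t=z_{xx}+\alpha z^2$, insulated at one end and controlled
through a Robin condition at the other, with cost
$\int_0^\infty(\|z\|_{L^2}^2+Ru^2)\,dt$. Its solutions can blow up. We prove
three results, none of which needs a small initial state. First, the problem has
a hidden convexity. The set $\D$ of stabilizable states is open and convex, the
optimal control is unique, and the optimal cost is a convex, real analytic
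solution of the Hamilton-Jacobi-Bellman equation on all of $\D$. Second, $\D$ is
the interior of the set of states from which some action at the controlled end
can prevent blow up. Third, multiplying the terms of Al'brekht's series by
explicit universal weights gives polynomial feedbacks that stabilize any given
compact subset of $\D$ once the degree $N$ is large, with relative excess cost
$O(Ne^{-\sqrt N})$. The first and third results also hold on bounded planar
Lipschitz domains with a dissipative Robin condition.
\end{abstract}

\section{Introduction}

Al'brekht's method \cite{Al61} builds the optimal cost and feedback of a nonlinear
regulator one degree at a time, starting from the Linear Quadratic Regulator (LQR).
For analytic problems in finite dimensions the series converges near the origin
\cite{Lu69}. Far from the origin the optimal cost is generally not differentiable,
and raising the degree need not enlarge the region where the approximation is
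valid \cite{Na02}.

Krener \cite{Kr20} carried the method over to a rod with a quadratic heat source
and a control at one end. He solved the linear part by completing the square,
derived the next terms formally, and simulated a discretization. The largest
constant initial temperature reported to converge rose from $0.7$ without control
to $1$ with linear feedback and to $4$ with cubic feedback. This raises three
questions. Is there a smooth optimal feedback far from the origin? How large can
the basin of stability be? Can polynomial feedbacks made from Al'brekht's terms
fill that basin?

We answer all three for the problem of \cite{Kr20}. The starting point is that the
state cost $\int z^2\,dx$ is proportional to the heat produced by the reaction.
This forces a shift of the adjoint state to be nonnegative, however large the
trajectory is. After setting up the problem in Section Two, we use this sign in
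Section Three to complete the square exactly for the nonlinear system. In Section
Four we deduce that the optimal cost is convex and analytic on the whole
stabilizable set. In Section Five we show for the rod that no action at the
controlled end can prevent blow up outside the closure of this set. In Section Six
we recover the global optimal feedback from Al'brekht's terms. Section Seven
returns to Krener's example.

The earlier smoothness results that we know for nonlinear parabolic regulators are
local. Breiten, Kunisch and Pfeiffer \cite{BKP19} justify Taylor feedbacks for
small states. Kunisch and Priyasad \cite{KP21}, \cite{KP23} obtain classical
solutions of the Hamilton-Jacobi-Bellman (HJB) equation for small states. They
expect smallness to be unavoidable in general, and they suggest that structural
assumptions might give global results. Semilinear problems with tracking costs can
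have several minimizers \cite{Pi20}, and the test for global optimality in
\cite{ADH15} asks for a small adjoint state. Optimal control of parabolic equations
that blow up goes back to Lions \cite{Li85}. Vazquez and Krstic \cite{VK08} treat a
rod like ours by Volterra backstepping. Global stabilization is impossible for a
quadratic source \cite{FZ00}, in contrast with the cubic source, for which L\"u and
Wang \cite{LW26} recently proved global controllability.

Several of our tools are borrowed. That a sign condition on the adjoint makes the
first order conditions sufficient is Mangasarian's principle \cite{Ma66}, and it is
related to the convex monotone systems of \cite{RB14}. Bansil and M\'esz\'aros
\cite{BM24} shift the adjoint to reveal convexity in finite dimensional HJB
equations. Our shifted Hamiltonian has the required concavity only where the
shifted adjoint is nonnegative, and the maximum principle keeps it there. We also
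use Kaplan's test functions \cite{Ka63} and the classical summation of a power
series by a change of variable \cite{Ha49}, with a logarithmic substitution like
the one in \cite{Ba16}.

\section{Boundary Control of a Reacting Rod}

The temperature of the rod obeys
\begin{equation}\label{rod}
z_t=z_{xx}+\alpha z^2,\qquad z_x(0,t)=0,\qquad
z_x(1,t)=\beta\big(u(t)-z(1,t)\big),\qquad z(x,0)=z^0(x),
\end{equation}
and we wish to minimize $\int_0^\infty\big(\int_0^1z^2\,dx+Ru^2\big)dt$. The
constants $\alpha,\beta,R$ are positive. Taking $\alpha z$ and $\alpha\sqrt R\,u$
as the new state and control reduces the problem to $\alpha=R=1$, with the
boundary condition
\[
z_x(1,t)+\beta z(1,t)=b\,u(t),\qquad b=\beta/\sqrt R .
\]
We keep this normalization.

Except in Sections Five and Seven we work in the following wider setting. Let
$\Omega$ be a bounded, connected Lipschitz domain of dimension one or two. Let
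$\beta\in L^\infty(\partial\Omega)$ be nonnegative and not almost everywhere zero.
Put $H=L^2(\Omega)$, with norm $\|\cdot\|$, and $E=H^1(\Omega)$. Define $A:E\to E'$ by
\[
\langle A\phi,\psi\rangle=\int_\Omega\nabla\phi\cdot\nabla\psi
+\int_{\partial\Omega}\beta\phi\psi,\qquad \|\phi\|_E^2=\langle A\phi,\phi\rangle .
\]
Let $U$ be a real separable Hilbert space with norm $|\cdot|$, and let $B:U\to E'$
be bounded and linear. The problem is
\begin{equation}\label{sys}
z'+Az=z^2+Bu,\qquad z(0)=z^0\in H,\qquad
J(z,u)=\int_0^\infty\big(\|z\|^2+|u|^2\big)\,dt ,
\end{equation}
with locally square integrable controls. For the rod, $\beta$ vanishes at $x=0$,
$U=\mathbb R$ and $\langle Bu,\phi\rangle=bu\,\phi(1)$.

Below, $C$ denotes constants that may change from line to line, and $C_M$ denotes
constants that depend also on $M$. The dimension enters through Ladyzhenskaya's
inequality $\|\phi\|_{L^4}^2\le C\|\phi\|\,\|\phi\|_E$. It gives
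\begin{equation}\label{lad}
\Big|\int_\Omega c\,\phi^2\Big|\le\tfrac14\|\phi\|_E^2+C\|c\|^2\|\phi\|^2 .
\end{equation}

Let $W(0,T)$ consist of the $z\in L^2(0,T;E)$ with $z'\in L^2(0,T;E')$. Its norm is
the sum of these two norms and $\sup_t\|z(t)\|$. We write
\[
W=W(0,\infty),\qquad Y=L^2(0,\infty;E'),\qquad \U=L^2(0,\infty;U),\qquad
\Cy=\Omega\times(0,\infty).
\]
Members of $W$ are continuous in $H$, tend to zero in $H$, and obey the product
rule \cite{DL92}. Since $W\subset L^4(\Cy)$, multiplication is a bounded bilinear
map from $W\times W$ to $L^2(\Cy)\subset Y$. For $y^-=\max(-y,0)$ we have the usual
formulas $\frac d{dt}\|y^-\|^2=-2\langle y',y^-\rangle$ and
$\langle Ay,y^-\rangle=-\|y^-\|_E^2$.

\begin{lemma}\label{lin}
Let $c$ have norm at most $M$ in $L^2(\Cy)\cap L^4(\Cy)$. For $f\in Y$ and
$y^0\in H$, the forward and backward problems
\[
y'+Ay-cy=f,\quad y(0)=y^0,\qquad\qquad -p'+Ap-cp=f
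\]
have unique solutions in $W$, and
$\|y\|_W\le C_M(\|y^0\|+\|f\|_Y)$, $\|p\|_W\le C_M\|f\|_Y$.
If $y^0\ge0$ and $f\ge0$ then $y\ge0$. The statements about $y$ also hold on
finite time intervals.
\end{lemma}

\begin{IEEEproof}
Testing with $y$ and using (\ref{lad}) gives
\[
\frac d{dt}\|y\|^2+\|y\|_E^2\le C\|c\|^2\|y\|^2+2\|f\|_{E'}^2 .
\]
As $\|c\|^2$ is integrable in time, Gronwall's inequality bounds $y$ in
$L^\infty(H)\cap L^2(E)$, and hence in $L^4(\Cy)$. The equation then bounds $y'$ in
$Y$. For $p$ we argue backward from $p(\infty)=0$. When $c=0$ both problems are
solved by expanding in eigenfunctions of $A$. The estimates and the method of
continuity give existence for general $c$. Testing with $y^-$ gives positivity.
\end{IEEEproof}

Equation (\ref{sys}) has a unique solution in $W(0,T)$ for small $T$, by the usual
contraction in $L^4(\Omega\times(0,T))\cap C([0,T];H)$. This remains true when $u$
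is a locally Lipschitz function of $z(t)\in H$. Testing with $z$ gives
\begin{equation}\label{energy}
\frac d{dt}\|z\|^2+\|z\|_E^2\le C\|z\|^4+C|u|^2 .
\end{equation}
By Gronwall's inequality,
\begin{equation}\label{apriori}
\|z^0\|\le M\ \text{ and }\ \int_0^T(\|z\|^2+|u|^2)\,dt\le M
\qquad\Longrightarrow\qquad \|z\|_{W(0,T)}\le C_M ,
\end{equation}
with $C_M$ independent of $T$. So a solution can be continued as long as its cost
is finite. If it is not global we say that it blows up, and we set $J=\infty$.

Lemma \ref{lin} with $c=z_1+z_2$ gives the comparison principle for (\ref{sys}).
Also, every solution lies above the solution of the linear equation obtained by
dropping $z^2$. Hence a solution that starts below a global supersolution is global.

We call $(z,u)$ \emph{admissible} if it solves (\ref{sys}) for some $z^0$ and has
finite cost. By (\ref{apriori}) it then lies in $W\times\U$. The optimal cost
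$V(z^0)$ is the infimum of $J$, and we put
\[
\D=\{z^0\in H: V(z^0)<\infty\},\qquad
\D_M=\{z^0\in H: V(z^0)\le M,\ \|z^0\|\le M\}.
\]
By Lemma \ref{lin} and the implicit function theorem, the data $(z^0,u)$ of
admissible pairs form an open subset of $H\times\U$, on which $z\in W$ is a smooth
function. Thus $\D$ is an open neighborhood of $0$. A solution that reaches $\D$
must have started in $\D$. It follows that $\D$ is exactly the set of states that
some control drives to zero as $t\to\infty$. In particular it contains the basin of
every stabilizing feedback.

\begin{lemma}\label{exist}
Every $z^0\in\D$ has an optimal control, and the sets $\{V\le M\}$ are closed.
\end{lemma}

\begin{IEEEproof}
Let $(z_n,u_n)$ be admissible, with $z_n(0)\to z^0$ and $J(z_n,u_n)\to m<\infty$.
By (\ref{apriori}) a subsequence converges weakly in $W\times\U$ to some $(z,u)$.
By the Aubin-Lions lemma, $z_n\to z$ in $L^2(\Omega\times(0,T))$ for each $T$. Since
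$z_n^2$ is bounded in $L^2(\Cy)$, it converges weakly to $z^2$. So $(z,u)$ is
admissible, starts at $z^0$ and has cost at most $m$. Both claims follow.
\end{IEEEproof}

\section{Completing the Square}

Let $(z,u)$ be any admissible pair, optimal or not. Its adjoint state is the
solution $p\in W$ of
\begin{equation}\label{adj}
-p'+Ap-2zp=z .
\end{equation}
We shift it by a constant and put $q=1+2p$. The source term cancels and we are left with
\begin{equation}\label{qeq}
-q'+Aq-2zq=A1 .
\end{equation}
The right side is nonnegative, because
$\langle A1,\phi\rangle=\int_{\partial\Omega}\beta\phi$. For the rod, (\ref{qeq}) reads
\[
-q_t=q_{xx}+2zq,\qquad q_x(0,t)=0,\qquad q_x(1,t)+\beta q(1,t)=\beta .
\]

\begin{lemma}\label{sign}
For every admissible pair, $q\ge0$.
\end{lemma}

\begin{IEEEproof}
Test (\ref{qeq}) with $q^-$ and use (\ref{lad}). This gives
\[
-\frac d{dt}\|q^-\|^2\le-2\|q^-\|_E^2+4\int_\Omega z\,(q^-)^2
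\le C\|z\|^2\|q^-\|^2 .
\]
So $\|q^-(t)\|^2\le\|q^-(T)\|^2e^{CJ(z,u)}$ for $t<T$. Since $q^-\le2|p|$, the right
side tends to zero as $T\to\infty$.
\end{IEEEproof}

Now let $(\tilde z,\tilde u)$ be a second admissible pair, with any initial state.
The differences $y=\tilde z-z$ and $v=\tilde u-u$ satisfy $y'+Ay=2zy+y^2+Bv$.
Together with (\ref{adj}) this gives
\[
\frac d{dt}(p,y)=-(z,y)+(p,y^2)+(B^*p,v).
\]
Both $p$ and $y$ vanish at $t=\infty$, so
\[
0=(p(0),y(0))+\int_0^\infty\big[-(z,y)+(p,y^2)+(B^*p,v)\big]\,dt .
\]
We add twice this to
\[
J(\tilde z,\tilde u)-J(z,u)=\int_0^\infty\big[2(z,y)+\|y\|^2+2(u,v)+|v|^2\big]\,dt
\]
and complete the square in $v$. The result is
\begin{equation}\label{square}
J(\tilde z,\tilde u)-J(z,u)=2\big(p(0),\tilde z(0)-z(0)\big)
+\iint_{\Cy}q\,(\tilde z-z)^2+\|\tilde u+B^*p\|_\U^2-\|u+B^*p\|_\U^2 .
\end{equation}
This identity has no remainder, and by Lemma \ref{sign} the double integral is
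nonnegative.

\begin{lemma}\label{opt}
An admissible pair is optimal if and only if $u=-B^*p$. Each $z^0\in\D$ has exactly
one optimal pair.
\end{lemma}

\begin{IEEEproof}
Suppose $u=-B^*p$. For every admissible pair with the same initial state,
(\ref{square}) gives $J(\tilde z,\tilde u)\ge J(z,u)+\|\tilde u-u\|_\U^2$. So $u$ is
the only optimal control. Conversely let $u$ be optimal and take
$\tilde u=u+\epsilon v$. Then $\tilde z-z=O(\epsilon)$ in $W$, and the right side of
(\ref{square}) is $2\epsilon(u+B^*p,v)_\U+O(\epsilon^2)$. Hence $u=-B^*p$. Existence
is Lemma \ref{exist}.
\end{IEEEproof}

So there are no spurious local minima. The identity also gives the computable bound
$J(z,u)-V(z^0)\le\|u+B^*p\|_\U^2$ for any admissible pair.

\section{The Optimal Cost and the Optimal Feedback}

For $z^0\in\D$ let $p$ be the adjoint of the optimal pair, and define
\[
P(z^0)=p(0),\qquad K(z^0)=-B^*P(z^0).
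\]
To see that $K$ makes sense, write (\ref{adj}) as
\begin{equation}\label{pform}
p(t)=\int_0^\infty e^{-sA}g(t+s)\,ds,\qquad g=z+2zp\in L^2(\Cy).
\end{equation}
Expanding in eigenfunctions and using the Cauchy-Schwarz inequality gives
$\|p(t)\|_E^2\le\frac12\int_t^\infty\|g\|^2ds$. Translations are continuous in $L^2$,
so $p$ is a continuous, bounded function with values in $E$. Thus $P(z^0)\in E$, and
the optimal control is continuous and bounded.

\begin{lemma}\label{hol}
For each $M$ there is $\rho>0$ such that $P$ and $V$ extend to bounded holomorphic
maps on the $\rho$-neighborhood of $\D_M$ in the complexification of $H$. The
extension of $P$ takes values in the complexification of $E$.
\end{lemma}

\begin{IEEEproof}
Define the quadratic polynomial map $F:W\times W\to Y\times H\times Y$ by
\[
F(z,p)=\big(z'+Az-z^2+BB^*p,\ \ z(0),\ \ -p'+Ap-2zp-z\big).
\]
By Lemma \ref{opt}, the only real solution of $F(z,p)=(0,z^0,0)$ is the optimal state
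and its adjoint. For $z^0\in\D_M$ both have norm at most $C_M$ in $W$, by
(\ref{apriori}) and Lemma \ref{lin}.

We claim that the derivative $DF$ at this point has an inverse of norm at most
$C_M$. We must solve
\[
y'+Ay-2zy+BB^*r=f,\qquad y(0)=y^0,\qquad -r'+Ar-2zr=g+qy .
\]
Use Lemma \ref{lin} with $c=2z$. Let $y_1$ solve the forward problem with data
$(f,y^0)$, and let $Sv$ solve it with data $(Bv,0)$. Let $Tg$ solve the backward
problem with data $g$. The product rule gives
$(B^*Tg,v)_\U=\int_0^\infty\langle g,Sv\rangle\,dt$. With $v=-B^*r$ we have
$y=y_1+Sv$ and $r=T(g+qy)$, and the system is equivalent to
\[
v+B^*T(q\,Sv)=-B^*T(g+qy_1).
\]
The operator on the left is bounded on $\U$. Its quadratic form is
\[
\|v\|_\U^2+\iint_\Cy q\,(Sv)^2\ \ge\ \|v\|_\U^2 ,
\]
so its inverse has norm at most one. This proves the claim.

Let $G$ be the quadratic part of $F$, which does not depend on the base point. A
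change $\eta$ of the initial state leads to the equation
\[
\xi=DF^{-1}\big[(0,\eta,0)-G(\xi)\big]
\]
for the change $\xi$ of $(z,p)$. There is $\rho>0$, depending only on $M$, such that
for complex $\|\eta\|<\rho$ the right side is a uniform contraction of a fixed small
ball. The iterates from $\xi=0$ are polynomials in $\eta$ and converge uniformly. So
$\xi(\eta)$ is bounded and holomorphic. For real $\eta$ it is real, and therefore
gives the optimal pair from $z^0+\eta$.

By (\ref{pform}), $P$ is a bounded polynomial function of $(z,p)$ with values in
$E$. The cost $V$ is also a bounded polynomial function of $(z,p)$. This extends both
to the complex ball of radius $\rho$ about $z^0$. If two such balls meet, their
intersection is convex and contains a real open set, so the two extensions agree there.
\end{IEEEproof}

\begin{theorem}\label{main}
For the problem (\ref{sys}), in dimension one or two and under the assumptions of
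Section Two, the following hold.
\begin{enumerate}
\item[(a)] The set $\D$ is open and convex. The optimal cost $V$ is convex on $\D$
and tends to infinity at each boundary point.
\item[(b)] Each $z^0\in\D$ has a unique optimal control, and it is given by the
feedback $u(t)=K(z(t))$.
\item[(c)] The maps $V:\D\to\mathbb R$, $P:\D\to E$ and $K:\D\to U$ are real
analytic, and $\nabla V=2P$. At every $\phi\in\D\cap E$ the HJB equation holds:
\begin{equation}\label{hjb}
\|\phi\|^2+2\langle\phi^2-A\phi,P(\phi)\rangle-|K(\phi)|^2=0 .
\end{equation}
\item[(d)] For each $M$ there are $M',C_M,\gamma>0$ with the following property. Let
$k:\D\to U$ be locally Lipschitz, with $|k(\phi)-K(\phi)|\le\epsilon\|\phi\|$ on
$\D_{M'}$ and $\epsilon^2\le\frac12$. Then for $z^0\in\D_M$ the feedback $u=k(z)$
gives a global solution, and
\[
\|z(t)\|\le C_Me^{-\gamma t}\|z^0\|,\qquad J(z,u)\le\frac{V(z^0)}{1-\epsilon^2}.
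\]
In particular $K$ stabilizes every state of $\D$ exponentially.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Applying (\ref{square}) to two optimal pairs gives
\begin{equation}\label{subgrad}
V(\psi)\ge V(\phi)+2(P(\phi),\psi-\phi),\qquad\phi,\psi\in\D .
\end{equation}
Let $\phi_0,\phi_1\in\D$ and $\phi_s=(1-s)\phi_0+s\phi_1$. The set $I$ of
$s\in[0,1]$ with $\phi_s\in\D$ is nonempty and relatively open. For $s\in I$, apply
(\ref{subgrad}) with $\phi=\phi_s$ and with $\psi$ equal to each end point. This gives
$V(\phi_s)\le(1-s)V(\phi_0)+sV(\phi_1)$. By Lemma \ref{exist}, $I$ is then closed, so
$I=[0,1]$. The behavior at the boundary follows because $\D$ is open and the sets
$\{V\le M\}$ are closed.

(b) Uniqueness is Lemma \ref{opt}. A time shift of the optimal $(z,u,p)$ again
satisfies the condition of that lemma. Hence $p(t)=P(z(t))$, $u(t)=K(z(t))$ and
\begin{equation}\label{dpp}
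V(z(t))=\int_t^\infty(\|z\|^2+|u|^2)\,ds .
\end{equation}
The closed loop has no other solution, as $K$ is locally Lipschitz by Lemma \ref{hol}.

(c) Analyticity is Lemma \ref{hol}, and (\ref{subgrad}) identifies the gradient. Let
$\mathcal H(\phi)$ denote the left side of (\ref{hjb}). For any solution of
(\ref{sys}) with values in $\D$ we have $\frac d{dt}V(z)=2\langle z',P(z)\rangle$.
This follows by mollifying $z$ in time, because $P$ is continuous from $\D$ to $E$.
Therefore
\begin{equation}\label{chain}
\frac d{dt}V(z)=\mathcal H(z)-\|z\|^2-|u|^2+|u-K(z)|^2 .
\end{equation}
Comparing with (\ref{dpp}), we see that $\mathcal H(z(t))=0$ for almost every $t$ on
an optimal trajectory.

Let this trajectory start at $\phi\in\D\cap E$. Since $\|z\|$ and $|u|$ are bounded,
$\|z'\|_{E'}\le C(1+\|z\|_E)$. By (\ref{energy}),
\[
\int_0^h\|z\|_E^2\,dt\le Ch+\|\phi\|^2-\|z(h)\|^2
\le Ch+2(\phi,\phi-z(h))\le Ch+C\int_0^h\|z\|_E\,dt .
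\]
So $\int_0^h\|z\|_E^2\,dt\le Ch$. Hence there are $t_n\to0$ with
$\mathcal H(z(t_n))=0$ and $z(t_n)$ bounded in $E$. Then $z(t_n)\to\phi$ weakly in $E$
and strongly in $L^4$, while $P(z(t_n))\to P(\phi)$ strongly in $E$. Passing to the
limit gives $\mathcal H(\phi)=0$.

(d) By (a), the set $\D_M$ and its complex neighborhoods are convex. Also $0\in\D_M$
and $P(0)=0$. Lemma \ref{hol} and Cauchy's estimate therefore give
\begin{equation}\label{lip}
\|P(\phi)\|_E\le C_M\|\phi\|\quad
\text{on the complex $\rho/2$-neighborhood of }\D_M .
\end{equation}
Integrating the gradient along rays gives $V(\phi)\le C_M\|\phi\|^2$ on $\D_M$.

Let $L\ge M$ be a bound for $\sup\|z\|$ that (\ref{apriori}) provides at level $2M$,
and take $M'=L+1$. While the closed loop stays in $\D_{M'}$, (\ref{chain}) with
$\mathcal H=0$ gives
\[
V(z(t))+(1-\epsilon^2)\int_0^t(\|z\|^2+|u|^2)\,ds\le V(z^0).
\]
So the cost up to time $t$ is at most $2M$, and $z(t)\in\D_L$. This is a closed set
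in the interior of $\D_{M'}$. Hence the solution never leaves $\D_L$, is global, and
has the stated cost.

On this trajectory, (\ref{energy}) and (\ref{lip}) give
$\frac d{dt}\|z\|^2\le C_1\|z\|^2$, with $C_1$ depending only on $M$. Also
$\frac d{dt}V(z)\le-\frac12\|z\|^2$. The function $\Lambda=\|z\|^2+2(C_1+1)V(z)$ is
comparable to $\|z\|^2$ and satisfies $\Lambda'\le-\|z\|^2$. It therefore decays
exponentially.
\end{IEEEproof}

Lemma \ref{sign} says that $P\ge-\frac12$. In the original variables of (\ref{rod}),
this means that the optimal control never exceeds $\beta/(2\alpha R)$, however cold
the rod is.

\section{The Closed Loop Basin of the Rod}

We return to the rod and identify $\D$ without reference to the cost. By a
\emph{free solution} we mean a global solution on $0\le x<1$ on which nothing is
imposed at $x=1$. Precisely, $z(\cdot,0)=z^0\in H$, the function $z$ belongs to
$C([0,T];L^2(0,l))\cap L^2(0,T;H^1(0,l))$ for all $l<1$ and $T<\infty$, and
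\[
\frac d{dt}\int_0^1z\varphi\,dx=\int_0^1(z^2\varphi-z_x\varphi_x)\,dx
\]
for all $\varphi\in H^1(0,1)$ that vanish near $x=1$. This covers Dirichlet, Neumann
and Robin actuation, bounded or not.

\begin{theorem}\label{basin}
For the rod the following hold.
\begin{enumerate}
\item[(a)] A state lies in $\D$ if and only if some constant control prevents blow up
from it. The same is true with controls that are bounded below in place of constant
controls.
\item[(b)] If a free solution starts at $z^0$, then $z^0\in\overline\D$.
\end{enumerate}
Consequently $\D$ is the interior of the set of initial states of free solutions.
In particular it does not depend on $\beta$ or $R$.
\end{theorem}

We use Kaplan's argument \cite{Ka63} in the following form. Let $\varphi\ge0$ have
integral one, and suppose that $m(t)=\int z\varphi\,dx$ satisfies
\begin{equation}\label{kap}
m'\ge\tfrac12\int_0^1z^2\varphi\,dx-C\qquad\text{on }[0,\infty).
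\end{equation}
By Jensen's inequality $m'\ge\frac12m^2-C$. So $m\le\sqrt{2C}$, since otherwise $m$
would blow up. Also $m$ increases whenever $m<-\sqrt{2C}$. Thus $m$ is bounded, and
integrating (\ref{kap}) gives
\begin{equation}\label{kap2}
\sup_{t\ge0}\int_t^{t+1}\!\!\int_0^1z^2\varphi\,dx\,ds<\infty .
\end{equation}

Let $w_a$ be the solution of $w''+w^2=0$, $w(0)=a$, $w'(0)=0$. If it exists on
$[0,1]$ we call it a steady state. It is held by the constant control with
$bu=\Gamma(a)$, where $\Gamma(a)=w_a'(1)+\beta w_a(1)$.

\begin{lemma}\label{omega}
If the solution with a constant control $u$ is global, then along some sequence
$t_j\to\infty$ it converges uniformly to a steady state $w_a$ with $\Gamma(a)=bu$.
\end{lemma}

\begin{IEEEproof}
Let $\varphi$ be the first eigenfunction of $A$, with integral one and eigenvalue
$\lambda$. It is positive on the closed interval $[0,1]$. We have
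$m'=\int z^2\varphi-\lambda m+bu\varphi(1)$, which implies (\ref{kap}). So
$\int_t^{t+1}\|z\|^2ds$ is bounded. Every unit time interval then contains a time
at which $\|z\|\le C$, and (\ref{apriori}) shows that $\|z(t)\|$ is bounded.

The function $\zeta=z-bu/\beta$ satisfies $\zeta'+A\zeta=z^2$, and the right side is
locally square integrable with values in $H$. So $\zeta$ is a strong solution for
$t>0$, and
\[
\frac d{dt}\Big(\tfrac12\|\zeta\|_E^2-\tfrac13\int_0^1z^3\,dx\Big)=-\|z'\|^2 .
\]
By (\ref{lad}) and the bound on $\|z\|$, the quantity in parentheses is at least
$\frac14\|\zeta\|_E^2-C$. Hence $z$ is bounded in $E$ for $t\ge1$, and
$\int_1^\infty\|z'\|^2dt<\infty$. Choose $t_j\to\infty$ with $z'(t_j)\to0$ in $H$ and
with $z(t_j)$ convergent weakly in $E$, hence uniformly. The limit $w$ satisfies
$Aw=w^2+Bu$.
\end{IEEEproof}

The next lemma is in the spirit of the steady state controllability theorem of Coron
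and Tr\'elat \cite{CT04}. Here comparison gives a short proof.

\begin{lemma}\label{steady}
Every nonpositive state and every steady state lies in $\D$.
\end{lemma}

\begin{IEEEproof}
If $z^0\le0$ and $u=0$, the solution lies between $e^{-tA}z^0$ and $0$, so its cost
is finite. Steady states are concave with $w_a'(0)=0$, so this covers $a\le0$.

Let $a>0$. For $0\le a'\le a$ we have $w_{a'}(x)=(a'/a)\,w_a(\sqrt{a'/a}\,x)$. So
$\Gamma$ is defined and continuous on $[0,a]$. Choose a constant $u$ with
$bu<\min_{[0,a]}\Gamma$. For this control $w_a$ is a supersolution, so the solution
from $w_a$ is global and stays below $w_a$. By Lemma \ref{omega} it approaches a
steady state $w_{a'}$ with $a'\le a$ and $\Gamma(a')=bu$. The choice of $u$ forces
$a'<0$, so $w_{a'}\in\D$. As $\D$ is open, the solution enters $\D$. Hence $w_a\in\D$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{basin}]
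(a) If $z^0\in\D$, its optimal control is bounded and prevents blow up. If a control
$u\ge-n$ prevents blow up, then by comparison so does the constant $-n$. If a constant
control prevents blow up, then by Lemmas \ref{omega} and \ref{steady} the solution
enters the open set $\D$, so $z^0\in\D$.

(b) For $l<1$ let $\varphi$ be the multiple of $(1-x^2/l^2)_+^5$ with integral one. Then
\[
m'=\int(z^2\varphi+z\varphi'')\,dx
\ge\tfrac12\int z^2\varphi\,dx-\tfrac12\int_0^l\frac{(\varphi'')^2}{\varphi}\,dx ,
\]
and the last integral is finite. By (\ref{kap2}), $z$ is bounded in
$L^2((0,l')\times(t,t+1))$ uniformly in $t$, for every $l'<1$.

Next we improve this bound in the interior. Let $\chi$ be a smooth cutoff supported
in $0<x<1$, $t>0$, and let $\Phi$ be the heat kernel of the line. Then
\[
\chi z=\Phi*\big(\chi z^2+(\chi_t+\chi_{xx})z\big)-2\,\Phi_x*(\chi_xz).
\]
On bounded time strips, $\Phi\in L^r$ for $1\le r<3$ and $\Phi_x\in L^r$ for
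$1\le r<\frac32$. Apply Young's inequality three times on shrinking rectangles. The
$L^2$ bound on $z$ gives an $L^r$ bound for all $r<3$, then for all $r<\infty$, and
then an $L^\infty$ bound. Interior estimates for the heat equation \cite{LSU68} now
show that $z$ is smooth for $0<x<1$, $t>0$. The bounds are invariant under time
translation, so $z(\lambda,t)$ and $z_x(\lambda,t)$ are bounded on $t\ge1$ for each
$\lambda\in(0,1)$.

Finally we rescale, so that the interior point $\lambda$ becomes the controlled end:
\[
z^\lambda(x,t)=\lambda^2z(\lambda x,\lambda^2t),\qquad
b\,u^\lambda(t)=z^\lambda_x(1,t)+\beta z^\lambda(1,t).
\]
By Fubini's theorem, $u^\lambda\in L^2_{\rm loc}[0,\infty)$ for almost every
$\lambda\in(0,1)$. For such $\lambda$, the pair $(z^\lambda,u^\lambda)$ is a global
solution of (\ref{sys}), and its control is bounded for $t\ge\lambda^{-2}$. By (a) it
lies in $\D$ at time $\lambda^{-2}$, and hence at time $0$. As $\lambda\to1$, its
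initial state $\lambda^2z^0(\lambda x)$ tends to $z^0$ in $H$. So $z^0\in\overline\D$.

The initial states of free solutions thus form a set between $\D$ and $\overline\D$.
An open convex set is the interior of its closure, which proves the last assertion.
\end{IEEEproof}

\section{Al'brekht's Method on the Whole Basin}

We go back to the general setting (\ref{sys}). By Lemma \ref{hol} the Taylor series
\[
V=\sum_{k\ge2}V_k,\qquad P=\sum_{k\ge1}P_k,\qquad K=\sum_{k\ge1}K_k
\]
converge on a ball about $0$ in $H$. Subscripts denote degrees,
$\nabla V_{k+1}=2P_k$ and $K_k=-B^*P_k$. Collecting terms of equal degree in
(\ref{hjb}) gives, for $\phi\in E$ and $k\ge2$,
\begin{align}
2\langle A\phi,P_1(\phi)\rangle&=\|\phi\|^2-|K_1(\phi)|^2,\label{ric}\\
2\langle A\phi-BK_1(\phi),P_k(\phi)\rangle&=2\big(\phi^2,P_{k-1}(\phi)\big)
-\sum_{i=2}^{k-1}\big(K_i(\phi),K_{k+1-i}(\phi)\big).\label{alb}
\end{align}
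These are Al'brekht's equations. For the rod, (\ref{ric}) is the weak form of the
Riccati PDE of \cite{Kr20}, and (\ref{alb}) with $k=2$ is the equation for the cubic
part of the cost.

The equations determine the series. Linearizing $F$ at the origin gives the optimality
system of the LQR. So $V_2$ and $K_1$ are the LQR cost and feedback, and the solutions
of $y'=-Ay+BK_1(y)$ lie in $W$. By (\ref{alb}), $V_{k+1}(y(0))$ is the time integral
of the right side of (\ref{alb}) along such a solution. Thus (\ref{alb}) has only one
solution $V_{k+1}$ among homogeneous polynomials whose gradient is continuous from $H$
to $E$. So Al'brekht's method computes exactly the Taylor terms of the global optimal
cost and feedback.

The series cannot simply be summed on $\D$, as the example below shows for $V$. We
therefore damp its higher terms. For $N\ge2$ put
\[
\theta=N^{-1/2},\qquad \delta=\frac2{\log N},\qquad
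\sigma(\zeta)=-\delta\log\big(1-(1-\theta)\zeta\big).
\]
Then $\sigma(0)=0$, $\sigma(1)=1$, and $\sigma$ has nonnegative Taylor coefficients.
Let $c_{N,j}$ be the sum of the coefficients of $\zeta^0,\ldots,\zeta^{N-1}$ in
$\sigma(\zeta)^j$. These numbers lie in $[0,1]$, and $c_{N,0}=1$. They do not depend
on the control problem. Define the polynomial feedback
\begin{equation}\label{KN}
K^{[N]}=\sum_{k=1}^Nc_{N,k-1}K_k .
\end{equation}
It uses the same kernels as Al'brekht's feedback of degree $N$ and has the same
linear part.

\begin{theorem}\label{poly}
Under the assumptions of Theorem \ref{main}, for each $M$ there are $N_M$, $C_M$ and
$\gamma>0$ such that the following hold for $N\ge N_M$. On $\D_M$,
\begin{equation}\label{rate}
|K^{[N]}(\phi)-K(\phi)|\le C_M\sqrt N\,e^{-\sqrt N/2}\,\|\phi\| .
\end{equation}
For each $z^0\in\D_M$ the feedback $u=K^{[N]}(z)$ gives a global solution with
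\[
\|z(t)\|\le C_Me^{-\gamma t}\|z^0\|,\qquad
J(z,u)\le\big(1+C_MNe^{-\sqrt N}\big)V(z^0).
\]
In particular the basin of $K^{[N]}$, which always lies in $\D$, contains any given
compact subset of $\D$ for all large $N$.
\end{theorem}

\begin{IEEEproof}
Fix $\phi\in\D_M$. By convexity the segment from $0$ to $\phi$ lies in $\D_M$. By
Lemma \ref{hol} and (\ref{lip}), the function $g(s)=K(s\phi)/s$ is holomorphic, with
$|g(s)|\le C_M\|\phi\|$, on the set of complex $s$ within distance $\rho/(2M)$ of
$[0,1]$. Near $s=0$ it equals $\sum_{j\ge0}K_{j+1}(\phi)s^j$.

Let $r=(1-\theta/e)/(1-\theta)>1$. For $|\zeta|\le r$ the number $1-(1-\theta)\zeta$
has positive real part and modulus between $\theta/e$ and $2$. Hence
\[
-\delta\log2\le\operatorname{Re}\sigma(\zeta)\le1+\delta,\qquad
|\operatorname{Im}\sigma(\zeta)|\le\pi\delta/2 .
\]
So $\sigma(\zeta)$ is within $2\delta$ of $[0,1]$. Once $N$ is so large that
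$2\delta<\rho/(2M)$, the function $g\circ\sigma$ is holomorphic on $|\zeta|\le r$ and
bounded by $C_M\|\phi\|$.

Its value at $\zeta=1$ is $K(\phi)$. By the definition of the weights, its Taylor
polynomial of degree $N-1$ takes the value $K^{[N]}(\phi)$ there. Cauchy's estimates
bound the difference by
\[
C_M\|\phi\|\,\frac{r^{-N}}{1-r^{-1}} .
\]
Since $r^{-1}\le1-\theta/2$, this proves (\ref{rate}). For the closed loop, use
(\ref{rate}) on $\D_{M'}$ and apply Theorem \ref{main}(d). Finally, $V$ is continuous,
so each compact subset of $\D$ lies in some $\D_M$.
\end{IEEEproof}

\section{Example}

Take the rod with $\alpha=\beta=R=1$ and a constant initial temperature $c$, as in the
simulations of \cite{Kr20}. By Theorem \ref{main}(a) and Lemma \ref{steady}, the
constants in $\D$ form an interval $(-\infty,c^*)$. We show that
\begin{equation}\label{cstar}
4.27<\frac{\sqrt3\,\pi^2}4\le c^*<14 .
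\end{equation}

For the upper bound let $\varphi=\frac{693}{256}(1-x^2)^5$. Then $\int\varphi=1$,
$\int\varphi''=0$ and $\frac14\int(\varphi'')^2/\varphi=\frac{3135}{16}$. For any
control, $m=\int z\varphi\,dx$ satisfies
\[
m'=\int_0^1\varphi\Big(z+\frac{\varphi''}{2\varphi}\Big)^2dx-\frac{3135}{16}
\ \ge\ m^2-\frac{3135}{16}.
\]
So every control leads to blow up if $c>\sqrt{3135}/4$, and this number is less than $14$.

For the lower bound we build a supersolution. Fix $0<\omega<\pi/2$ and put
$D(s)=\sqrt3\,(1+2s-s^2)$. Let $s(\tau)$ solve
\[
\dot s=(4+D)s+\sqrt3\,(1-s),\qquad s(0)=0,
\]
until it reaches $1$, and hold $s=1$ afterwards. Define
\[
\bar z(x,t)=\omega^2\big(D(s)-6s^2\Theta\big),\qquad
\Theta=\tan^2\omega x,\qquad s=s(\omega^2t).
\]
Since $\Theta_{xx}=\omega^2(2+8\Theta+6\Theta^2)$, we find
\[
\omega^{-4}(\bar z_t-\bar z_{xx}-\bar z^2)=\dot D-D^2+12s^2
+12s\big((4+D)s-\dot s\big)\Theta+36s^2(1-s^2)\Theta^2 .
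\]
Once $s$ is held at $1$, this equals $12(4+D)\Theta\ge0$. Before then, minimizing over
$\Theta$ shows that it is at least
\[
\dot D-D^2+12s^2-3\,\frac{1-s}{1+s}
=3s(1-s)\Big(\frac1{1+s}+\frac8{\sqrt3}-5+s-s^2\Big)\ge0 .
\]
So $\bar z$ is a global supersolution for the bounded control
$u=\bar z_x(1,t)+\bar z(1,t)$, and it starts at the constant $\sqrt3\,\omega^2$. By
Theorem \ref{basin}(a) this constant lies in $\D$. Letting $\omega\to\pi/2$ completes
the proof of (\ref{cstar}).

Thus the optimal feedback stabilizes $c=4.27$, and so does (\ref{KN}) for all large
$N$. In \cite{Kr20} the cubic feedback failed at $4.1$, though that was for an eleven
point discretization. No feedback of any kind stabilizes $c=14$.

The example also shows why some reweighting is needed to recover $V$. Suppose that
$\sum V_k$ converged at a constant $c<-c^*$. Then the power series $\sum V_k(1)s^k$
would have radius of convergence greater than $c^*$. By analyticity its sum would equal
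$V(s)$ for $0\le s<c^*$. This is impossible, because $V(s)\to\infty$ as $s\uparrow c^*$.
So the unweighted series for the cost diverges at all these constants, although they
lie in $\D$.

\section{Conclusion}

For the quadratic reaction diffusion regulator, the square can be completed exactly
about every trajectory of finite cost. As a result the optimal cost is convex and
analytic wherever it is finite, and the optimal feedback has the largest possible basin.
For the rod this basin is the interior of the set of states from which blow up can be
prevented at all. Al'brekht's terms determine the optimal feedback on the whole basin,
and the feedbacks (\ref{KN}) exhaust it.

The argument uses that the state cost is proportional to the reaction term, and that the
dimension is at most two. The degree $N_M$ that our proof requires may be very large, and
we make no claim about the basins of the unweighted truncations. It would be interesting
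to find the exact value of $c^*$, to describe the dynamics on the boundary of $\D$, and
to treat three dimensional bodies, where the estimate (\ref{apriori}) is no longer
available.

\end{document}
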